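\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\blam}{\boldsymbol{\lambda}}

\begin{document}
\title{Adaptive Redundancy in Arbitrary Poisson Meeting Networks: Delay Within $N^{\delta}$ of Optimal under a $1+\epsilon$ Load Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In intermittently connected networks, packet replication shortens delay when traffic is light and wastes capacity when it is heavy. Backpressure with adaptive redundancy (BWAR) showed that replication is compatible with throughput optimality, but left open how close one can then come to the least possible delay. We study this question for $N$ nodes whose meetings are independent Poisson processes with arbitrary known rates. Traffic is Poisson, packets are not coded, and a meeting carries one packet. For fixed $\delta,\epsilon>0$ and polynomially related meeting rates, we give a centralized policy, computable in polynomial time, whose mean delay at any traffic matrix $\blam$ is $O(N^\delta)$ times the least mean delay of any replicating policy at $(1+\epsilon)\blam$. Quasi-polynomial time gives the factor $N^{o(1)}$. We also prove a tradeoff that holds in every such network. If a replication scheme overloads the network by a factor $R$, but its delivering routes fit with a margin, then its contention-free delay can be attained up to a factor $R\,N^{o(1)}$. For the underlying single-packet problem, a polynomial-time ratio of $N^{o(1)}$ would give a randomized algorithm with such a ratio for directed Steiner tree.
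\end{abstract}

\section{Introduction}

Backpressure routing stabilizes every traffic matrix in the interior of the capacity region~\cite{TE}. It keeps one copy of each packet, and in an encounter-based mobile network that copy may wait a long time to meet its destination. Epidemic routing~\cite{VB} and Spray and Wait~\cite{SW} shorten the wait by making duplicates, at a cost in throughput.

Alresaini, Sathiamoorthy, Krishnamachari and Neely proposed BWAR to obtain both benefits~\cite{BWAR}. It duplicates packets only when queues are short. They proved that it is throughput optimal and that its backlog bound is no larger than the usual bound for backpressure. This compares two upper bounds, so it does not say how far the delay is from the best possible. They asked how delay depends on the arrivals and the mobility, and whether redundancy can be tuned to trade transmissions against delay.

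The tradeoff is well understood when all nodes are alike~\cite{NM,Chen}. When meeting rates differ, a policy must decide which nodes to copy to, in view of where the other copies are and what the other flows need. A single packet already has exponentially many possible sets of holders. We know of no earlier efficient algorithm with a sublinear delay guarantee for general meeting rates, even for one packet with a transmission budget.

In this paper we give such an algorithm, which we call routing with adaptive cloning (RAC). The idea is to describe a replication scheme by the one route that delivers the packet. Each copy on this route has a \emph{weight}: the probability, at the moment it was made, that it would end up on the route. A copy of weight $w$ stands for about $1/w$ copies. We show that the route, its rounded weights and a short forecast of its future satisfy a small system of linear inequalities. Conversely, any solution of the system can be executed by cloning the packet and letting the clones race.

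Our contributions are listed below. They assume independent Poisson meetings with known rates, Poisson traffic, uncoded packets and a central control plane. In this list $\epsilon$ is fixed, and the total meeting rate is at most a polynomial in $N$ times the smallest one. The theorems give the general dependence.

\begin{itemize}
\item We prove that the mean delay of RAC at $\blam$ is within $O(N^\delta)$ of the optimum at $(1+\epsilon)\blam$, for every topology and traffic matrix. For fixed $\delta$ the policy is obtained from one linear program of polynomial size. A program of size $N^{O(\sqrt{\log N})}$ gives the factor $N^{o(1)}$.

\item We prove that redundancy can always be traded linearly against delay. The redundant transmissions of any scheme can be divided by $R$ on all links at once, while the useful ones grow by a factor $1+\epsilon$ and the delay by a factor $R\,N^{o(1)}$. The exponent of $R$ is optimal.

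\item We show that replacing $N^\delta$ by $N^{o(1)}$ in polynomial time, for the single-packet problem, would improve on the best known approximation of directed Steiner tree.
\end{itemize}

Section~\ref{sec:rac} describes the model and RAC. Section~\ref{sec:analysis} states and proves the main theorems. Section~\ref{sec:models} applies them to particular models and gives the reduction. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Routing with Adaptive Cloning}
\label{sec:rac}

We first describe the network, then a linear program over labelled routes, and then the policy that executes its solution.

\subsection{Network Model}

There are $N\ge2$ nodes and $M$ meeting types. Meetings of type $m$ form a Poisson process of rate $r_m>0$, and these processes are independent. Type $m$ has a set $\mathcal A_m$ of ordered pairs of nodes. At a meeting of this type, at most one packet is copied over one pair in $\mathcal A_m$. The sender may keep its copy. The usual pairwise model~\cite{GNK} has $\mathcal A_m=\{(u,v),(v,u)\}$. A larger set models a group of nodes in a cell where only one transmission is possible. Buffers are unlimited, and packets are neither split nor coded.

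A commodity $c$ is a pair of distinct nodes $(s_c,d_c)$. Its packets arrive at $s_c$ as an independent Poisson process of rate $\lambda_c>0$. Write $\blam=(\lambda_c)$ and $\lambda=\sum_c\lambda_c$. A policy may be centralized and randomized, but it does not see future meetings. Its mean delay is
\[
\limsup_{\bar t\to\infty}\frac{\E[\text{total delay of packets arriving in }[0,\bar t]]}{\lambda\bar t}.
\]
Let $D^*(\blam)$ be the infimum over all policies. We allow the policies in this infimum to know future arrivals. RAC does not use them.

RAC has two parameters, a margin $\epsilon\in(0,1]$ and an integer $h$ with $1\le h\le\log_2N$. Put $r=\sum_mr_m$ and $r_{\min}=\min_mr_m$, and define
\begin{gather*}
\gamma=\epsilon/32,\qquad B=\lceil N^{1/h}\rceil,\\
n=\max\{4,N,r/r_{\min},1/\epsilon\},\qquad L=c_0h\log_2n,
\end{gather*}
where $c_0$ is a large absolute constant. Note that $M\le n$ and $N\le B^h\le N^2$. Let $P$ be the power of two in $[2N,4N)$, and let $S=(1+\log_2P)^h$.

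\subsection{Labelled Routes}

Fix a commodity with source $s$ and destination $d$. A \emph{label} $(v,k,\ell,\sigma)$ consists of:
\begin{itemize}
\item a node $v$ and a \emph{clock} $k\in\{0,\dots,P-1\}$;
\item a \emph{level} $\ell\in\{0,\dots,h-1\}$, meaning that the hop into $v$ will be made by $B^\ell$ clones;
\item a \emph{forecast} $\sigma=(\sigma_0,\dots,\sigma_{h-1})$ with entries in $\{0,2,4,8,\dots,P\}$. There are $S$ forecasts.
\end{itemize}

For clocks $k<k'$, let $\beta(k,k')$ be the size of the smallest dyadic interval $\{i2^p,\dots,(i+1)2^p-1\}$ containing both. If $k<k'<k''$, then $\beta(k,k'')=\max\{\beta(k,k'),\beta(k',k'')\}$.

The label $(v',k',\ell',\sigma')$ may follow $(v,k,\ell,\sigma)$ by a step of type $m$ if $v\ne d$, $(v,v')\in\mathcal A_m$, $k<k'$, and
\begin{equation}
\label{eq:rule}
\sigma_j=\begin{cases}
\beta(k,k') & j=\ell',\\
\max\{\beta(k,k'),\sigma'_j\} & j<\ell'\text{ and }\sigma'_j\ne0,\\
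0&\text{otherwise.}
\end{cases}
\end{equation}
A \emph{labelled route} is a sequence of such steps from a label $(s,0,0,\sigma)$ to a label $(d,k,0,\mathbf 0)$. It has fewer than $P$ steps.

The \emph{$j$-excursion} from a label consists of the following steps, up to and including the first that arrives at a level at most $j$. Its \emph{width} is $\beta$ of its starting and ending clocks, and exceeds its number of steps.

Backward induction in \eqref{eq:rule} shows that $\sigma_j\neq0$ exactly when the $j$-excursion ends at level $j$, and that $\sigma_j$ is then its width. So \emph{a label determines the ending level and the width of each of its excursions}. The $j$-excursion ends at the largest level $i\le j$ with $\sigma_i\ne0$, and its width is $\omega_j=\sigma_i$.

We remember part of the past in a \emph{stack}. Initially the stack holds the first label. When a label of level $\ell$ is reached, all labels of level at least $\ell$ are removed and the new label is put on top. Levels therefore increase strictly from bottom to top. For a stack $x$, we write $v(x)$, $\ell(x)$, $\sigma_j(x)$ and $\omega_j(x)$ for the data of its top label.

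A step of type $m$ that turns stack $z$ into stack $y$ is a \emph{move} $e=(z,m,y)$, and its level is $\ell(e)=\ell(y)$. The stacks and moves that occur on labelled routes form an acyclic graph with at most $(NPS+1)^h$ vertices. Its paths from initial to final stacks are exactly the labelled routes.

For a non-final stack $x$ and $\ell(x)\le j<h$, let $X_{j,m}(x)$ be the set of type-$m$ moves $(z,m,y)$ in which either $z=x$, or $z$ extends $x$ and the entry just above $x$ has level greater than $j$. That entry has the least level seen since $x$. Hence a path through $x$ meets $X_{j,m}(x)$ exactly in the type-$m$ moves of the $j$-excursion from $x$. A path that avoids $x$ does not meet this set.

\subsection{The Routing Program}

Let $F\ge0$ be a flow on the moves, from initial to final stacks. Write $|F|$ for its value and $F(x)$ for the flow out of $x$. We call $F$ a \emph{$T$-plan} if
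\begin{equation}
\label{eq:plan}
\sum_{e\in X_{j,m}(x)}B^{\ell(e)-j}F(e)\le r_mT\,\frac{\omega_j(x)}{P}\,F(x)
\end{equation}
for all non-final $x$, all $\ell(x)\le j<h$ and all $m$. Its \emph{load} on type $m$ is
\[
u_m(F)=\sum_{e\text{ of type }m}B^{\ell(e)}F(e).
\]

Every flow is a $T$-plan when $T\ge PB^h/r_{\min}$. Let $\mathcal T=\{2^i/r:0\le i<J\}$, where $J=O(\log n)$ is least such that the largest element reaches this bound. RAC chooses a $T$-plan $F_{c,T}$ for each commodity $c$ and each $T\in\mathcal T$ by solving
\begin{equation}
\label{eq:lp}
\begin{aligned}
\text{minimize }\ &\textstyle\sum_{c,T}T\,|F_{c,T}|\\
\text{subject to }\ &\textstyle\sum_T|F_{c,T}|=\lambda_c&&\forall c,\\
&\textstyle\sum_{c,T}u_m(F_{c,T})\le(1-5\gamma)r_m&&\forall m.
\end{aligned}
\end{equation}
This linear program has size polynomial in $(NS)^h$, $M$ and $J$. For fixed $h$ it is solved in polynomial time.

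As an example, let every pair meet at rate $1/N$. Consider the flow that goes from $s$ to a uniformly random relay at level $j$, and then to $d$, with both widths of order $P$. Condition \eqref{eq:plan} asks for $T$ of order $B^j+N/B^j$. This is the time to spray $B^j$ copies from the source and wait for one of them to meet $d$.

\subsection{RAC Scheduling and Routing}

A \emph{procedure} specifies at each moment a probability $a_m\in[0,1]$ for each type. It claims a meeting of type $m$ with this probability, and makes one transmission at each meeting it claims. We use three constructions.

\textbf{Race$(\xi)$.} Here $\xi$ is a probability distribution on moves whose sending nodes hold the packet. Let $\xi(m)$ be its mass on type $m$, and put $\rho=\max_m\xi(m)/r_m$. Use $a_m=\xi(m)/(\rho r_m)$. At the first claimed meeting, make a move of that type, chosen in proportion to $\xi$. The move has law $\xi$, and the duration is exponential with mean $\rho$.

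\textbf{Merge$(C,\kappa)$.} This runs several procedures together, with parameters $C>0$ and $\kappa\in(0,1]$. Put $K=16L/\kappa^2$ and $W=(1+\kappa)C/K$. On a virtual time axis, start each procedure at an independent uniform time in $[0,W]$. Let $A_m$ be the sum of their current probabilities $a_m$, and let $A=\max_mA_m$. Advance virtual time at speed $1/A$, skipping periods with $A=0$. Give a type-$m$ meeting to a procedure with probability $a_m/A$.

By Poisson thinning and time change, the procedures are independent in virtual time, and each has the law it would have alone. The real duration is the integral of $A$ over virtual time.

\textbf{Explore$(x,j)$.} Fix a nonzero $T$-plan $F$. It defines a Markov chain that leaves stack $x$ by move $e$ with probability $F(e)/F(x)$. Suppose that $x$ is non-final, $F(x)>0$, $v(x)$ holds the packet, and $\ell(x)\le j\le h$. If $j=h$, return at once the law of the next move from $x$. Otherwise repeat the following \emph{pass}.
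\begin{enumerate}
\item Run $B$ independent copies of Explore$(x,j+1)$ under Merge$(T\omega_j(x)/P,1)$. Let $\xi$ be the average of the distributions they return.
\item If $\sigma_j(x)=0$, return $\xi$.
\item Otherwise run Race$(\xi)$, which makes a move $(z,m,y)$. Stop if $y$ is final. If it is not, replace $x$ by $y$.
\end{enumerate}
To \emph{execute} $F$, draw an initial stack $x_0$ with probability $F(x_0)/|F|$ and run Explore$(x_0,0)$. All senders keep their copies until delivery, when the duplicates are removed. A transmission is made and counted even if the receiver already has the packet.

RAC now works as follows.
\begin{itemize}
\item A packet of commodity $c$ joins \emph{class} $T$ with probability $|F_{c,T}|/\lambda_c$.
\item Meetings are assigned to classes at random, so that class $T$ receives type $m$ at rate
\[
r'_m=(1+\gamma)^4\textstyle\sum_cu_m(F_{c,T})+\gamma r_m/J.
\]
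This is possible because $(1+\gamma)^4(1-5\gamma)\le1-\gamma$. For the rates $r'_m$, the flow $F_{c,T}$ is a $(JT/\gamma)$-plan, and it is executed as such.
\item Class $T$ divides time into frames of length
\[
\Phi=66L^{5h+1}JT/\gamma^4.
\]
The arrivals of a frame form a batch, released at the end of the frame. Batches are served one at a time, in order. A batch is served by executing the plans of its packets under Merge$(\Phi/(1+\gamma)^4,\gamma)$.
\end{itemize}

\section{Mathematical Analysis}
\label{sec:analysis}

\subsection{Review of Random Start Times}

The following is a continuous-time form of the random-delay argument of Leighton, Maggs and Rao~\cite{LMR}. We apply it both to the clones of a packet and to the packets of a batch.

\begin{lemma}
\label{lem:merge}
Take $\nu$ independent copies of a procedure, where $\nu$ is fixed or Poisson. Suppose that each lasts longer than $T_0$ with probability at most $\eta$, and that together they make at most $r_mC$ transmissions of type $m$ in expectation, for every $m$. Then Merge$(C,\kappa)$ lasts at most
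\[
(1+\kappa)^2C+33LT_0/\kappa^2,
\]
except with probability $(\E\nu+1)\eta+e^{-L}$. The same holds if one further independent copy is added.
\end{lemma}

\begin{IEEEproof}
A copy makes $r_m\E\int a_m$ transmissions of type $m$ in expectation. So at each virtual time, $\E A_m\le C/W=K/(1+\kappa)$. The terms of $A_m$ are independent and lie in $[0,1]$, which gives $\E e^{\zeta A_m}\le\exp((e^\zeta-1)\E A_m)$. Taking $\zeta=\kappa/2$ and using $e^\zeta-1\le\zeta+\zeta^2$, we get
\[
\E(A_m-K)^+\le\frac{\E e^{\zeta(A_m-K)}}{\zeta}\le\frac2\kappa e^{-K\kappa^2/8}=\frac2\kappa e^{-2L}.
\]
By Markov's inequality, $\int_0^{W+T_0}\sum_m(A_m-K)^+$ exceeds $\kappa K(W+T_0)$ with probability at most $Me^{-2L}\le e^{-L}$.

Suppose that this does not happen and that every copy ends within $T_0$. Then
\[
\textstyle\int A\le(1+\kappa)K(W+T_0)\le(1+\kappa)^2C+32LT_0/\kappa^2.
\]
A further copy that ends within $T_0$ adds at most $T_0$.
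\end{IEEEproof}

\subsection{Analysis of RAC}

Define, for a large enough absolute constant $c_1$,
\[
\Gamma=N^{1/h}\,(\log_2n)^{c_1h}\,\epsilon^{-6}.
\]

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:rac}, suppose that $D^*((1+\epsilon)\blam)$ is finite. Then \eqref{eq:lp} is feasible, and the mean delay of RAC at $\blam$ is at most $\Gamma\,D^*((1+\epsilon)\blam)$.
\end{theorem}

Let $\epsilon$ be fixed and $r/r_{\min}\le N^{O(1)}$. A constant $h>1/\delta$ gives $\Gamma=O(N^\delta)$ in polynomial time. Taking $h$ of order $\sqrt{\log N/\log\log N}$ gives $\Gamma=\exp(O(\sqrt{\log N\log\log N}))$, with a program of size $N^{O(\sqrt{\log N})}$. Since $D^*$ is finite in the interior of the capacity region, RAC supports each interior point once $\epsilon$ is small enough.

The second theorem compares RAC with schemes that need not fit in the network. A \emph{scheme} delivers one packet, present at its source at time $0$, with finite mean delay. Its decisions are adapted to a filtration $(\mathcal F_t)$ that contains the meetings up to time $t$ and is independent of later ones. The \emph{parent} of a node is the node from which it first receives the packet. The \emph{route} is the path from source to destination formed by these first receptions.

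\begin{theorem}
\label{thm:thin}
In the same model, suppose that each commodity $c$ has a scheme with mean delay $D_c$. Let it make $g_{c,m}$ transmissions of type $m$ in expectation, of which $f_{c,m}$ lie on the route. If $R\ge1$ and, for all $m$,
\[
\sum_c\lambda_cf_{c,m}\le\frac{r_m}{1+\epsilon},\qquad\sum_c\lambda_cg_{c,m}\le R\,r_m,
\]
then \eqref{eq:lp} is feasible, and the mean delay of RAC is at most $R\,\Gamma\sum_c\lambda_cD_c/\lambda$.
\end{theorem}

RAC is told neither the schemes nor $R$. Both theorems follow from the next three lemmas.

\subsection{From a Scheme to a Plan}

\begin{lemma}
\label{lem:relax}
Let a scheme have mean delay $D$, and put $\tau=D/\gamma$. Let $g_m$ be its expected number of type-$m$ transmissions in $[0,\tau]$, and $f_m$ the expected number of these on the route. For each $R\ge1$ there is a $T$-plan $F$ of value $1$ with
\[
T=\frac{8BSR}{\gamma^2}D,\qquad u_m(F)\le\frac{f_m+\gamma g_m/R}{1-3\gamma}.
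\]
\end{lemma}

\begin{IEEEproof}
Let $t_v$ be the time at which $v$ first receives the packet, with $t_s=0$, and let $m_v$ be the type of that meeting. The \emph{depth} of $v$ is the length of its chain of parents back to $s$. If $t_v\le\tau$, give $v$ the clock
\[
k_v=\mathrm{depth}(v)+\lfloor Nt_v/\tau\rfloor<P.
\]
Clocks increase strictly along the route. If $u$ precedes $v$ on it, then
\begin{equation}
\label{eq:clock}
t_v-t_u\le\beta(k_u,k_v)\,\tau/N.
\end{equation}

\emph{Labelling the route.} Put $\theta=\gamma/(SR)$. Discard the outcome if $t_d>\tau$. Otherwise label the route backwards. The destination gets forecast $\mathbf 0$. Every other node gets the forecast that \eqref{eq:rule} derives from its clock and the label of its successor.

Let $E_{v,\sigma}$ be the event that this backward labelling reaches $v$ and gives it forecast $\sigma$. On $\{t_v\le\tau\}$, define the weight
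\[
w_{v,\sigma}=\Prob(E_{v,\sigma}\mid\mathcal F_{t_v}).
\]
Let $\ell_{v,\sigma}$ be the least $j\in\{0,\dots,h-1\}$ with $w_{v,\sigma}\ge\theta B^{-j-1}$. On $E_{v,\sigma}$, node $v$ gets this level. If no such $j$ exists, or if $v=s$ and the level is not $0$, discard the outcome and stop. The destination has weight $1$ and so gets level $0$.

The definition is an induction on decreasing depth. Indeed, the depth of $v$ is $\mathcal F_{t_v}$-measurable. On the event that it equals $i$, the weight $w_{v,\sigma}$ therefore involves only labels at depths greater than $i$.

For fixed $v$ the events $E_{v,\sigma}$ are disjoint, so the weights sum to at most $1$. A level $\ell\ge1$ requires $w_{v,\sigma}<\theta B^{-\ell}$. Summing over the forecasts that have a level gives
\begin{equation}
\label{eq:weights}
\sum_{\sigma:\,\ell_{v,\sigma}\ge1}\!w_{v,\sigma}B^{\ell_{v,\sigma}}\le\frac\gamma R,\qquad
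\sum_{\sigma}w_{v,\sigma}B^{\ell_{v,\sigma}}\le2.
\end{equation}

Let $G$ be the event that the outcome is not discarded. Markov's inequality gives $\Prob(t_d>\tau)\le\gamma$. For any threshold $q$ we have $\Prob(E_{v,\sigma},\,w_{v,\sigma}<q)\le q$. Thus discarding at the source has probability at most $S\theta/B\le\gamma$, and discarding elsewhere has probability at most $NS\theta B^{-h}\le\gamma$. Hence $\Prob(G)\ge1-3\gamma$.

On $G$ we have a labelled route. Let $F(e)$ be the probability, given $G$, that it uses move $e$. This is a flow of value $1$.

\emph{Load.} Moves of level $0$ contribute at most $f_m$ to $\Prob(G)u_m(F)$. Conditioning on $\mathcal F_{t_v}$ shows that the other moves contribute at most
\[
\E\sum_{v\ne s}\mathbf 1\{t_v\le\tau,\,m_v=m\}\sum_{\sigma:\,\ell_{v,\sigma}\ge1}w_{v,\sigma}B^{\ell_{v,\sigma}}.
\]
By \eqref{eq:weights} this is at most $\gamma g_m/R$.

\emph{Condition \eqref{eq:plan}.} Fix $x$, $j\ge\ell(x)$ and $m$. Let $u$ and $\sigma$ be the node and forecast on top of $x$. Let $V$ be the event that $G$ holds and the labelled route visits $x$.

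At time $t_u$ we can pretend that $u$ has forecast $\sigma$ and carry out the rest of the backward labelling. This uses only the clocks and weights of $u$ and its ancestors, which are known by then. Let $H\in\mathcal F_{t_u}$ be the event that $t_u\le\tau$, that this computation does not discard, and that it produces the stack $x$ at $u$. On $E_{u,\sigma}$ the pretended labels are the true ones, so $V=H\cap E_{u,\sigma}$. It follows that
\begin{equation}
\label{eq:lower}
\Prob(V)=\E[\mathbf 1_Hw_{u,\sigma}]\ge\theta B^{-j-1}\Prob(H).
\end{equation}

Put $\Delta=\omega_j(x)\tau/N$, and define
\[
I_v=H\cap\{t_u<t_v\le\min(t_u+\Delta,\tau),\ m_v=m\}\in\mathcal F_{t_v}.
\]
By \eqref{eq:clock}, on $V$ every type-$m$ move of the $j$-excursion from $x$ arrives at a node $v$ for which $I_v$ holds. Therefore
\begin{align*}
\Prob(G)\!\!\sum_{e\in X_{j,m}(x)}\!\!B^{\ell(e)}F(e)
&\le\E\sum_v\mathbf 1_{I_v}\sum_{\sigma'}w_{v,\sigma'}B^{\ell_{v,\sigma'}}\\
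&\le2\,\E\sum_v\mathbf 1_{I_v}\le2r_m\Delta\,\Prob(H).
\end{align*}
The last step holds because distinct nodes $v$ need distinct type-$m$ meetings in $(t_u,t_u+\Delta]$, and these meetings are independent of $H$.

Now apply \eqref{eq:lower}, the identity $\Prob(V)=\Prob(G)F(x)$, and $P<4N$. This gives \eqref{eq:plan} with $T=8B\tau/\theta$, which is the stated value.
\end{IEEEproof}

\subsection{From a Plan to a Scheme}

\begin{lemma}
\label{lem:round}
Let $Q=(2PB)^h$. Executing a nonzero $T$-plan $F$ delivers the packet with at most $Q$ transmissions, of which $u_m(F)/|F|$ have type $m$ in expectation. It takes at most $L^{5h}T$ time, except with probability $4MQe^{-L}$. This holds, with the same $L$, for any positive meeting rates for which $F$ is a $T$-plan.
\end{lemma}

\begin{IEEEproof}
Excursions in this proof are those of the Markov chain defined by $F$. Write $t_j(x)=T\omega_j(x)/P$. Dividing \eqref{eq:plan} by $F(x)$ gives
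\begin{equation}
\label{eq:chain}
\E\sum_{e}B^{\ell(e)-j}\le r_mt_j(x),
\end{equation}
where $e$ ranges over the type-$m$ moves of the $j$-excursion from $x$.

\emph{Step 1: the clones sample the chain exactly.} We claim the following.
\begin{itemize}
\item[(a)] For $j\ge1$, Explore$(x,j)$ returns a distribution on moves whose senders hold the packet. Its mean is the law of the last move of the $(j-1)$-excursion from $x$.
\item[(b)] Explore$(x,j)$ makes $\E\sum_eB^{\ell(e)-j}$ transmissions of type $m$ in expectation. Here $e$ ranges over the type-$m$ moves of the chain from $x$ that precede its first move of level below $j$. For $j=0$ this means all its type-$m$ moves.
\end{itemize}

Both are clear for $j=h$. Use downward induction on $j$ and, for fixed $j$, on the clock of $x$. In the first pass, $\E\xi$ is the law of the last move of the $j$-excursion. The $B$ recursive calls account for $B\cdot B^{\ell(e)-j-1}$ transmissions for each earlier move $e$ of that excursion.

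If $\sigma_j(x)=0$, the excursion surely ends below level $j$. It is then also the $(j-1)$-excursion, and both claims follow. Otherwise it surely ends at level $j$. The race makes one transmission, whose move has law $\E\xi$, and the remaining passes start afresh from the resulting stack. The claims follow by the Markov property.

At level $0$ every pass ends in a race, so the packet is delivered. Claim (b) gives the expected counts. A call has fewer than $P$ passes, each with $B$ recursive calls and at most one race. This gives the bound $Q$.

\emph{Step 2: races are short.} Consider a pass at level $j$ from $x$ with $\sigma_j(x)\ne0$. Put $t=t_j(x)$ and fix $m$. Call a pair $(z,i)$ \emph{relevant} if $j<i\le h$, $\ell(z)\le i$, and the $(i-1)$-excursion from $z$ ends at level $j$ with width at most $\omega_j(x)$. The pair $(x,j+1)$ is relevant.

For a relevant pair, let $\xi_{z,i}$ be the output of Explore$(z,i)$, and put
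\[
Y_{z,i}=B^{j-i}\,\xi_{z,i}(m)/(r_mt).
\]
Set $\zeta=\zeta_{h+1}=1/(h+2)$ and $\zeta_i=e^{\zeta_{i+1}}-1$. Since $1/\zeta_i\ge1/\zeta_{i+1}-1$, we have $\zeta_i\le1/2$ for all $i\ge1$. We show by downward induction that
\begin{equation}
\label{eq:mgf}
\E e^{\zeta Y_{z,i}}\le1+\zeta_i\,\E Y_{z,i}.
\end{equation}
For $i=h$ the variable is constant, and it is at most $1$ by \eqref{eq:chain} at $(z,h-1)$. Convexity gives \eqref{eq:mgf}.

For $i<h$, condition on the stack $z'$ from which the last pass starts. That pass is last because $\sigma_i(z')=0$, so the conditioning reveals nothing about its recursive calls. The $i$-excursion from $z'$ is the final part of an $(i-1)$-excursion from $z$. Hence $(z',i+1)$ is relevant.

Given $z'$, the variable $Y_{z,i}$ is a sum of $B$ independent copies of $Y_{z',i+1}$. Its conditional mean $\mu$ is at most $1$, by (a) and the term of the last move in \eqref{eq:chain} at $(z',i)$. Thus
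\[
\E[e^{\zeta Y_{z,i}}\mid z']\le e^{\zeta_{i+1}\mu}\le1+\zeta_i\mu,
\]
and \eqref{eq:mgf} follows.

In the same way, $\xi(m)/(r_mt)$ is a sum of $B$ independent copies of $Y_{x,j+1}$ with total mean at most $1$. Its exponential moment at $\zeta$ is at most $e^{1/2}<2$. Therefore
\[
\Prob\big(\xi(m)>(h+2)L\,r_mt\big)\le2e^{-L}.
\]
Take a union bound over $m$ and use the exponential duration of the race. The race lasts at most $(h+2)L^2t$, except with probability $(2M+1)e^{-L}$.

\emph{Step 3: total time.} Consecutive excursions inside a dyadic interval of size $\omega$ have total width at most $\omega\log_2\omega$. To see this, note that each one crosses the midpoint of the smallest dyadic interval containing it. These intervals are therefore distinct, and those of any one size have total length at most $\omega$.

We show that a pass at level $j$ from $x$ lasts at most $L^{4(h-j)}t_j(x)$, except with probability $\eta_j$, where
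\[
\eta_h=0,\qquad\eta_j=BP\eta_{j+1}+4Me^{-L}.
\]
Put $t=t_j(x)$. The passes of Explore$(x,j+1)$, if there are any, correspond to consecutive $(j+1)$-excursions that make up a $j$-excursion from $x$. By induction this call lasts at most $T_0=L^{4(h-j-1)}t\log_2P$, except with probability $P\eta_{j+1}$.

By (b) and \eqref{eq:chain}, the $B$ calls together make at most $r_mt$ transmissions of type $m$ in expectation. Lemma~\ref{lem:merge} with $\kappa=1$ applies. As no further copy is added, its proof gives failure probability $BP\eta_{j+1}+e^{-L}$. Adding the race, the pass lasts at most
\[
4t+33LT_0+(h+2)L^2t\le L^{4(h-j)}t,
\]
except with probability $\eta_j$.

Finally, the passes at level $0$ have total width at most $P\log_2P$. The execution therefore lasts at most $L^{4h}T\log_2P\le L^{5h}T$, except with probability $P\eta_0\le4MQe^{-L}$.
\end{IEEEproof}

\subsection{Sharing the Network}

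\begin{lemma}
\label{lem:queue}
For any feasible solution of \eqref{eq:lp}, the packets of class $T$ have mean delay at most $4\Phi\le(\log_2n)^{O(h)}\epsilon^{-4}T$. This remains true if the actual arrival rates are below those used in \eqref{eq:lp}.
\end{lemma}

\begin{IEEEproof}
A batch contains a Poisson number $\nu$ of independent packets. We regard the commodity of a packet as part of the randomness of its procedure. Since $\sum_mu_m(F)\ge|F|$, we have $\E\nu\le r\Phi\le(nL)^{O(h)}$.

By Lemma~\ref{lem:round}, the batch makes at most $r'_m\Phi/(1+\gamma)^4$ transmissions of type $m$ in expectation. Apply Lemma~\ref{lem:merge} with the rates $r'_m$ and $T_0=L^{5h}JT/\gamma$. The service time $X$ of the batch satisfies
\[
X\le\frac{\Phi}{(1+\gamma)^2}+\frac{\gamma\Phi}2\le\frac\Phi{1+\gamma},
\]
except with probability $(nL)^{O(h)}e^{-L}$.

Under Merge, some type is claimed with probability $1$ at every moment. So $X$ is stochastically at most a sum of $\nu Q$ independent exponentials of mean $J/(\gamma r_{\min})\le nJ\Phi/\gamma$. Hence $\E X^4\le(nL)^{O(h)}\Phi^4$. For $Z=(X-\Phi/(1+\gamma))^+$, the Cauchy--Schwarz inequality gives
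\[
\E Z^2\le(nL)^{O(h)}e^{-L/2}\Phi^2\le(\gamma\Phi/4)^2,
\]
provided $c_0$ is large. These bounds also hold for a batch with one extra packet.

Batches arrive every $\Phi$ time units. Their service times are i.i.d.\ and at most $X'=\Phi/(1+\gamma)+Z$, where $\Phi-\E X'\ge\gamma\Phi/2$. By Kingman's bound~\cite{Kingman}, the mean wait of a batch is at most
\[
\frac{\operatorname{Var}X'}{2(\Phi-\E X')}\le\Phi.
\]
A typical packet of the class waits at most $\Phi$ for its frame to end. It then waits at most $\Phi$ in expectation for earlier batches, which are independent of its own. Its own batch is a Poisson batch plus one packet, and takes at most $2\Phi$ in expectation.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:thin}]
Suppose first that we have schemes whose counts over $[0,D_c/\gamma]$ satisfy
\begin{equation}
\label{eq:hyp}
\sum_c\lambda_cf_{c,m}\le(1-15\gamma)r_m,\quad\sum_c\lambda_cg_{c,m}\le Rr_m.
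\end{equation}
Multiply the plans of Lemma~\ref{lem:relax} by $\lambda_c$. Their total load on type $m$ is at most
\[
\frac{1-14\gamma}{1-3\gamma}\,r_m\le(1-11\gamma)r_m.
\]
Delivery needs at least one meeting, so $D_c\ge1/r$. Each plan parameter can therefore be rounded up to $\mathcal T$ at the cost of a factor $2$, or lowered to the largest element of $\mathcal T$. Thus \eqref{eq:lp} is feasible, with value at most $16BSR\gamma^{-2}\sum_c\lambda_cD_c$.

By Lemma~\ref{lem:queue}, RAC has mean delay at most $R\Gamma\sum_c\lambda_cD_c/\lambda$. Since $1/(1+\epsilon)\le1-16\gamma$, this proves Theorem~\ref{thm:thin}.

For Theorem~\ref{thm:main}, take a policy with finite mean delay $D$ at $(1+\epsilon)\blam$. Add to its arrivals one packet of commodity $c$, at a uniform time in $[0,\bar t]$. The treatment of this packet is a scheme, whose filtration contains all the arrivals and the past meetings.

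By the Mecke formula for Poisson processes~\cite{LP}, the expected sum of any nonnegative per-packet quantity over the commodity-$c$ arrivals in $[0,\bar t]$ equals $(1+\epsilon)\lambda_c\bar t$ times its expectation for the added packet. Applied to delay, this gives
\[
\textstyle\sum_c\lambda_cD_c\le\lambda(D+o(1))\quad\text{as }\bar t\to\infty.
\]
In particular, $\tau_{\max}=\max_cD_c/\gamma$ stays bounded. The transmissions counted in the $g_{c,m}$ use distinct meetings in $[0,\bar t+\tau_{\max}]$, so
\[
(1+\epsilon)\,\bar t\sum_c\lambda_cg_{c,m}\le r_m(\bar t+\tau_{\max}).
\]
Since $f_{c,m}\le g_{c,m}$, condition \eqref{eq:hyp} holds with $R=1$ for large $\bar t$. So RAC has mean delay at most $\Gamma D$. Take the infimum over policies.
\end{IEEEproof}

\textbf{Remark:} The arrival rates need not be known if delay is measured by its almost-sure long-run average. At the times $2^i$, compute the empirical rates $\hat\blam$. Keep the current design rates $\blam'$ while $(1+\gamma)\hat\blam\le\blam'\le(1+3\gamma)\hat\blam$, and otherwise reset $\blam'=(1+2\gamma)\hat\blam$. Hold any packets for which there is no plan. At a reset, deliver all packets then present along fixed paths before serving new batches.

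By the strong law there are finitely many resets, and the last design satisfies $\blam\le\blam'\le(1+3\gamma)\blam$. It is feasible because $(1+3\gamma)(1-11\gamma)\le1-5\gamma$. The run then coincides with one of countably many runs whose design is frozen after a fixed time $2^i$. With such a design the batch queues are stable, and a finite initial backlog does not affect their averages. Both theorems therefore hold in this sense with $2\Gamma$ in place of $\Gamma$.

\section{Consequences for Particular Models}
\label{sec:models}

\subsection{The Homogeneous Model}

Let each pair of nodes meet at rate $1/N$, and let each node send at rate $\mu$ to uniformly random destinations. This is a continuous-time analogue of the cell-partitioned model simulated in~\cite{BWAR}.

Flooding one packet takes mean time $O(\log N)$ and at most $N-1$ transmissions. Its route is a path in a random recursive tree, and has $O(\log N)$ hops in expectation. By symmetry all pairs carry the same load. So for $\mu$ below a small multiple of $1/\log N$, Theorem~\ref{thm:thin} applies with $R=\max\{1,2N\mu\}$. It gives delay $N^{o(1)}(1+N\mu)$.

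The counting argument of~\cite{NM,Chen} gives the lower bound $\Omega(N\mu)$. It is stated there for permutation traffic, but it uses only the number of copies per packet. Hence $R$ in Theorem~\ref{thm:thin} cannot be replaced by a smaller power of $R$.

In this network every single-copy policy, including backpressure, has mean delay at least $N$. The optimum at very light load is $O(\log N)$. So no single-copy policy can have the guarantee of Theorem~\ref{thm:main}.

\subsection{One Packet with an Energy Budget}

The tunable tradeoff between transmissions and delay asked for in~\cite{BWAR} takes the following form.

\begin{corollary}
\label{cor:energy}
Let a scheme have mean delay $D$ and make $g_m$ transmissions of type $m$ in expectation, $f_m$ of them on the route. For every $R\ge1$ there is a scheme with mean delay at most $R\Gamma D$ that makes at most $(1+\epsilon)f_m+g_m/R$ transmissions of each type $m$ in expectation.
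\end{corollary}

\begin{IEEEproof}
Execute the plan of Lemma~\ref{lem:relax} and apply Lemma~\ref{lem:round}. The duration is stochastically at most a sum of $Q$ exponentials of mean $1/r_{\min}\le nT$. By Cauchy--Schwarz, the exceptional event adds at most $T$ to its mean.
\end{IEEEproof}

Now let a budget $b$ on the expected number of transmissions be given. Find the least $T\in\mathcal T$ that admits a $T$-plan of value $1$ with $\sum_mu_m\le2b$, and execute that plan. By the same argument, the result uses at most $2b$ transmissions in expectation. Its mean delay is at most $\Gamma$ times the least possible with budget $b$. We call any algorithm with these two properties a \emph{$\Gamma$-approximation}.

\begin{proposition}
Suppose there is a polynomial-time $\alpha$-approximation for networks with $r/r_{\min}\le N^{O(1)}$, whose schemes make their decisions in polynomial time. Then directed Steiner tree with unit costs on $N-1$ vertices has a randomized polynomial-time $O(\alpha\log N)$-approximation.
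\end{proposition}

\begin{IEEEproof}
We may assume $1\le\alpha\le N$. Take a digraph with root $s$ and $k$ terminals, and guess the size $b-1$ of an optimal tree. Make each arc a one-way meeting type of rate $1$. Join each terminal to a new node $d$ at rate $N^{-2}$. Copying along the tree and then waiting uses at most $b$ transmissions, with mean delay at most $N+N^2/k\le2N^2/k$.

Simulate the scheme returned for budget $b$ up to time $t=8\alpha N^2/k$. By Markov's inequality, with probability at least $1/2$ it delivers by then using at most $8b$ transmissions. The probability that it delivers by time $t$ while fewer than $k/(32\alpha)$ terminals hold the packet is at most $tN^{-2}k/(32\alpha)=1/4$.

So with probability at least $1/4$ we obtain at most $8b$ arcs that connect $s$ to at least $k/(32\alpha)$ terminals. Retry until this happens, and repeat with the remaining terminals. After $O(\alpha\log N)$ rounds all terminals are connected.
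\end{IEEEproof}

The best known polynomial-time ratio for directed Steiner tree is $O(k^\delta)$ for each fixed $\delta>0$~\cite{Charikar}. Recent preprints exclude polylogarithmic ratios in polynomial time under complexity hypotheses~\cite{Belgi,Barriers}. Our reduction is randomized, so inheriting those bounds would need their randomized forms.

\section{Related Work}
\label{sec:related}

The closest work is BWAR~\cite{BWAR}, from which we take the goal of using spare capacity for duplicates without losing throughput. BWAR is distributed and needs no knowledge of the mobility. RAC is centralized and needs the meeting rates, but its delay is bounded in terms of the best replicating policy.

Neely and Modiano established the capacity and a delay--rate tradeoff for cell-partitioned networks with i.i.d.\ mobility~\cite{NM}. Urgaonkar and Neely found the capacity and minimum energy under Markovian mobility~\cite{UN}. Chen \emph{et al.} proved capacity and tradeoff results for homogeneous Poisson meetings~\cite{Chen}. In these works the nodes are statistically alike. Theorem~\ref{thm:thin} shows that a linear exchange between redundancy and delay is achievable, up to $\Gamma$, for arbitrary Poisson meeting rates.

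For heterogeneous rates, Conan \emph{et al.} minimize the delay of a single copy without contention~\cite{Conan}. RAPID treats replication under limited bandwidth as resource allocation and uses per-packet utilities as a heuristic~\cite{RAPID}. Optimization results for replication are known for restricted forwarding rules, such as two-hop routing with several node classes~\cite{Beacon}, and in mean-field limits~\cite{Eshghi}. Our benchmark has no restriction on hops, copies or adaptivity.

Several of our tools are borrowed. Trading a factor $N^{1/h}$ for $h$ levels comes from work on directed Steiner tree~\cite{Zel,Charikar}. Sampling a tree from a program conditioned on ancestors appears in~\cite{GKR,BCG,Roth}, and the exponential-moment recursion in Step 2 follows the pattern used for degree-bounded trees in~\cite{Guo}. Cloning weighted particles is the splitting method of rare-event simulation~\cite{KH}. Random start times are from~\cite{LMR}.

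Those tree algorithms work on a known graph. Here the links appear at random, and a good scheme may alternate many times between spreading copies and committing to a lucky one. What is new is the encoding of such a scheme by backward-defined weights and forecasts (Lemma~\ref{lem:relax}), and its exact execution by races (Lemma~\ref{lem:round}).

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that one linear program chooses both routes and redundancy for any network of independent Poisson meetings. With a fixed load margin and polynomially related meeting rates, the resulting centralized policy is within $O(N^\delta)$ of the least mean delay in polynomial time, and within $N^{o(1)}$ in quasi-polynomial time.

RAC is a theoretical construction, and its constants are far too large for deployment. Three questions remain. We do not know whether quasi-polynomial time suffices for a polylogarithmic ratio; our loss comes from the number of forecasts and from the logarithmic factors paid at each level. We have not optimized the dependence on $\epsilon$, and we do not know whether the margin can be removed. Finally, both directions of the proof use memoryless meetings, so mobility with memory needs further ideas.

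\end{document}
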